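# Which Motif Encodings Are Spectral? A Held–Karp Classification of Degree-Weighted Homomorphism Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif structural encoding (MoSE) describes each node of a graph by weighted homomorphism counts. Its authors left open how it relates to spectral methods and what the node weights contribute. We determine exactly which of these counts can be recovered from approximate degrees and an operator-norm approximation of the normalized Laplacian. The classification covers every connected pattern, every weight that is a power of the degree, and all graphs without isolated nodes. Errors are additive, summed over nodes, and measured against a degree sum, which is $\sum_x 1/d(x)$ for the random-walk weight $1/d$.

For this weight the answer comes from the Held–Karp relaxation of the traveling salesman problem. Call a spanning tree of the pattern *admissible* if it occurs in a distribution on spanning trees whose expected degrees are all at most two. The encoding is bounded exactly when some tree is admissible. It is stable under small edits exactly when every edge lies in an admissible tree. It is spectrally recoverable exactly when every two edges lie in a common admissible tree. We also show that a pattern on at least three nodes is dominated by the two-step return probability exactly when it is fractionally Hamiltonian.

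## 1 Introduction

A Graph Transformer relies on encodings to see the structure of its input. Spectral encodings, such as Laplacian positional encoding (LapPE), supply eigenvectors. Counting encodings supply the numbers of small patterns around each node. Bao et al. (2025) introduced MoSE, which counts homomorphisms with node weights. They showed that random-walk structural encoding (RWSE) is the case of cycle patterns and the weight $1/d$. They closed by asking how MoSE relates to spectral methods, and what else the weights can do.

**Motivation.** Distinguishing power alone cannot settle the first question, because a full eigendecomposition determines the graph, and so do homomorphism counts from all patterns. A model, however, receives only some eigenvectors, at limited precision. We therefore ask which counts survive a small change of the normalized Laplacian in operator norm. If all degrees are linear in the number of nodes, the counting lemma of Lovász and Szegedy (2006) shows that every count survives. With uneven degrees this fails, even for a pattern on four nodes.

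**Example 1.1.** Take $t$ disjoint cliques of size $t$, and $t$ further nodes called hubs. In $G$, join each hub to each whole clique with probability $1/2$. In $H$, join each hub to each clique node with probability $1/2$. With high probability as $t\to\infty$, corresponding degrees agree up to a factor $1+o(1)$, and the normalized Laplacians differ by $o(1)$ in norm. Now count the *paw*, a triangle with a pendant edge, rooted at its node of degree three and weighted by $1/d$. A hub receives $4/27+o(1)$ in $G$ and $2/27+o(1)$ in $H$. Over all hubs, the difference is about one ninth of $\sum_x1/d(x)$. △

**The Held–Karp Relaxation as the Criterion.** The weight $1/d$ pays for one random step out of each pattern node. This is enough to explore the pattern along a Hamiltonian path. We show that it is enough for the budget to be met on average over a random spanning tree, and that this condition is necessary. The trees that can take part in such an average then decide how stable the encoding is.

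Table 1 shows the five resulting types. All five patterns belong to $\mathsf{Spasm}(C_7)\cup\mathsf{Spasm}(C_8)$, a family that Bao et al. use with unit weights.

| Pattern | Bounded | Edit-stable | Spectrally stable | Dominated by RWSE |
|---|---|---|---|---|
| claw $K_{1,3}$ | no | no | no | no |
| bull | yes | no | no | no |
| paw | yes | yes | no | no |
| $K_{2,3}$ | yes | yes | yes | no |
| $K_4$ | yes | yes | yes | yes |

*Table 1: Behavior under the weight $1/d$. The bull is a triangle with pendant edges at two different nodes.*

**Contributions.** All results concern connected patterns and graphs without isolated nodes.

- For every weight $d^{-\alpha}$, we characterize the bounded, edit-stable and spectrally stable patterns, in the additive sense of Section 3 (Theorems 4.1 and 4.2). The main step is a counting lemma with no assumption on density, regularity or pseudorandomness.
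- For the weight $1/d$, a fixed spectrally stable pattern and fixed accuracy, the degrees and $O(\sum_x1/d(x))$ eigenpairs suffice to recover the encoding (Corollary 4.4).
- For the same weight, we characterize the patterns that are bounded at every node, and those dominated by RWSE (Theorem 4.5). Bounded, spectrally stable patterns still determine every graph (Proposition 4.6).

## 2 Related Work

**Encodings.** Homomorphism counts were used as features by Nguyen and Maehara (2020) and Barceló et al. (2021). RWSE is due to Dwivedi et al. (2022). Black et al. (2024) and Stoll et al. (2025) compare the expressive power of spectral and random-walk encodings, and Flora et al. (2026) study their truncations. Gai et al. (2025) identify the unweighted counts that spectral invariant networks determine exactly. Huang et al. (2024) design spectral encodings that are stable. Our question concerns the information in approximate eigenpairs, whatever the architecture.

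**Counting Lemmas.** In dense graphs, densities of simple patterns are continuous in the cut norm, while densities of multigraphs are not (Lovász, 2012). Our criterion explains Example 1.1 in the same way: uneven degrees can make two edges of a simple pattern behave like parallel edges. Conlon et al. (2014) prove sparse counting lemmas at a finer scale than ours, but inside a pseudorandom host. Frenkel (2018) normalizes counts by a maximum degree. Chung and Graham (2008) study degree-weighted cycle counts. Kunszenti-Kovács et al. (2024) study a different degree normalization in Markov spaces.

**Bounds on Counts.** Our boundedness criterion is the easiest part of the classification. It is close to known uses of linear programming for homomorphism inequalities and join sizes (Kopparty and Rossman, 2011; Abo Khamis et al., 2024), and our examples adapt their product constructions. For unit weights the bound is an inequality of Sidorenko (1994). Random spanning trees with expected degrees at most two also occur in the study of resistance curvature (Devriendt, 2024).

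## 3 Preliminaries

**Weighted Counts.** Graphs are finite and simple. A *host* $G$ has no isolated nodes. A *pattern* $F$ is connected and has $k\ge2$ nodes. Fix $\alpha\in\mathbb R$. For a root $a\in V(F)$ and a node $x\in V(G)$, the MoSE entry with weight $d^{-\alpha}$ is
$$h_a(x,G)=\sum_{\substack{f:F\to G\\ f(a)=x}}\ \prod_{u\in V(F)}d(f(u))^{-\alpha},$$
where $f$ ranges over homomorphisms. Define the total count and its *scale* by
$$Z(G)=\sum_x h_a(x,G),\qquad \sigma(G)=\sum_x d(x)^{1-s},\qquad s=\alpha k-k+2 .$$
For $\alpha=1$ we have $s=2$ and $\sigma(G)=\sum_x1/d(x)$. The ratio $Z/\sigma$ tends to $1$ on large cliques. It is unchanged by taking disjoint copies of $G$, or by replacing every node with the same number of twins.

**Stability.** Let $A$ and $D$ be the adjacency and degree matrices, and put $N=D^{-1/2}AD^{-1/2}$ and $P=D^{-1}A$. The normalized Laplacian is $I-N$, and RWSE lists the numbers $P^\ell(x,x)$. Two hosts $G,G'$ on the same nodes are

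- *$\delta$-edit-close* if every node $x$ meets at most $\delta\min\{d(x),d'(x)\}$ edges that lie in only one of them;
- *$\delta$-spectrally close* if corresponding degrees differ by a factor of at most $1+\delta$, and $\|N-N'\|\le\delta$ in operator norm.

A pattern is *bounded* if $\sup_G Z(G)/\sigma(G)<\infty$. It is *edit-stable*, or *spectrally stable*, if for every $\varepsilon>0$ there is $\delta>0$ such that all hosts that are $\delta$-close in the respective sense satisfy
$$\sum_x|h_a(x,G)-h_a(x,G')|\le\varepsilon\,\sigma(G)\qquad\text{for every } a\in V(F). \tag{1}$$
Here $\delta$ may not depend on the size or the degrees of the hosts.

**The Held–Karp Relaxation.** A graph on at least three nodes is *fractionally Hamiltonian* if it has nonnegative edge weights such that

- the weights at each node sum to $2$, and
- each nonempty proper node set $S$ spans weight at most $|S|-1$.

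This is the relaxation of Held and Karp (1970). It is feasible for all Hamiltonian graphs and for some others, such as the Petersen graph.

## 4 Degree-Weighted Counts as Spectral Encodings

All proofs are in Appendix A.

### 4.1 The Classification

For $\alpha=1$, call a spanning tree of $F$ *admissible* if it has positive probability under some distribution on spanning trees whose expected degrees are all at most $2$. Such a distribution is a fractional Hamiltonian path. It exists exactly when adding a universal node makes $F$ fractionally Hamiltonian (Lemma A.1).

**Theorem 4.1.** *Let $\alpha=1$. A pattern $F$ is*

1. *bounded if and only if it has an admissible tree;*
2. *edit-stable if and only if every edge lies in an admissible tree;*
3. *spectrally stable if and only if every two edges, not necessarily distinct, lie in a common admissible tree.*

*Each condition can be tested in time polynomial in the size of $F$.*

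The claw has no admissible tree. In the bull, a node carrying a pendant edge can afford only one triangle edge, so the edge between the two such nodes is never used. In the paw, either triangle edge at the node of degree three can be used, but never both. In $K_{2,3}$, the uniform spanning tree has expected degrees $2$ and $4/3$, so every tree is admissible.

For other weights we use rooted trees, with edges directed away from the root. The *profile* of a spanning tree $T$ with root $r$ is
$$c^{T,r}(u)=\deg_T(u)-1+s\cdot\mathbf 1[u=r].$$
A distribution on pairs $(T,r)$ is *balanced* if its expected profile equals $\alpha$ at every node. A pair is *admissible* if some balanced distribution gives it positive probability. We then also call its tree and its root admissible. For $\alpha=1$, balance reads $\mathbb E\deg_T(u)=2-2\Pr[r=u]$, so the two definitions agree.

**Theorem 4.2.** *Let $\alpha\in\mathbb R$. A pattern $F$ is*

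1. *bounded if and only if it has an admissible tree;*
2. *edit-stable if and only if every edge lies in an admissible tree;*
3. *spectrally stable if and only if every two edges lie in a common admissible tree, and every edge is directed each way by some admissible pair.*

*A bounded pattern satisfies $Z\le\sigma$. For any other pattern, $Z/\sigma$ grows polynomially in the number of nodes along some sequence of hosts. In the stable cases, (1) holds for $\delta\le1$ with $\varepsilon=C\delta^\theta$, where $C,\theta>0$ depend only on $F$ and $\alpha$. For $\alpha\ge1$, the condition on directions follows from the condition on two edges.*

Thus the weight controls which motifs are stable. For $\alpha\ge1$ the degree budget is $1+\alpha$, and every pattern is spectrally stable once $\alpha\ge\max\{1,k-2\}$. Unit weights give a different answer, at the larger scale $\sum_xd(x)^{k-1}$.

**Corollary 4.3.** *Let $\alpha=0$ and $k\ge3$. Every pattern is bounded and edit-stable. It is spectrally stable if and only if it has no leaf.*

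### 4.2 Comparing MoSE to LapPE

A *$\delta$-accurate description* of $G$ gives each degree within a factor $1+\delta$, together with a matrix $M$ such that $\|M-N\|\le\delta$.

**Corollary 4.4.** *Let $\alpha=1$. The following are equivalent.*

1. *Every two edges of $F$ lie in a common admissible tree.*
2. *For every $\varepsilon>0$ there are $\delta>0$ and a function that, from any $\delta$-accurate description of any host $G$, returns each vector $h_a(\cdot,G)$ with $\ell_1$-error at most $\varepsilon\sigma(G)$.*

*The degrees and the eigenpairs of $N$ with $|\lambda|>\delta$ provide such a description. There are at most $\sigma(G)/\delta^2$ of these eigenpairs.*

For example, on $n$-node graphs of minimum degree $d$, fixed accuracy for a fixed stable pattern requires only $O(n/d)$ eigenpairs. They are taken from both ends of the Laplacian spectrum.

### 4.3 Comparing MoSE to RWSE

Every entry of RWSE is a probability and can be sampled locally. The next theorem identifies the motifs that share these properties.

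**Theorem 4.5.** *Let $\alpha=1$ and $a\in V(F)$.*

1. *The entries $h_a(x,G)$ are bounded over all hosts and nodes if and only if $F$ has a random spanning tree with expected degrees at most $2$ in which $a$ is always a leaf. In that case $h_a(x,G)$ is the mean of a $[0,1]$-valued variable that uses $k-1$ random-neighbor queries, $k$ degree queries and $|E(F)|$ adjacency queries.*
2. *Let $k\ge3$. The ratio $h_a(x,G)/P^2(x,x)$ is bounded if and only if $F$ is fractionally Hamiltonian. In that case $h_a(x,G)\le P^2(x,x)$, and $F$ is spectrally stable with $\theta=1$.*

For these patterns, $O(\varepsilon^{-2}\log n)$ samples per node give all entries to additive error $\varepsilon$ with high probability, whatever the treewidth. Restricting MoSE to them loses no distinguishing power.

**Proposition 4.6.** *Let $\alpha=1$. Let $\mathcal G$ consist of all rooted Hamiltonian patterns and the three-node path rooted at an end. These patterns are spectrally stable and have entries in $[0,1]$. If two nodes have equal entries for all of $\mathcal G$, their components are isomorphic as rooted graphs. Hence, for every $n$, a finite subfamily distinguishes all non-isomorphic hosts with at most $n$ nodes.*

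## 5 Discussion and Future Work

For weights that are powers of the degree, one family of spanning trees decides whether a motif encoding is bounded, whether it tolerates edits, and whether approximate eigenpairs contain it. For the random-walk weight, this gives a polynomial-time test for choosing motifs.

The guarantees are additive and uniform over all hosts. They say little about counts far below $\sigma(G)$. They also become trivial when the maximum degree is fixed, because sufficiently close hosts are then equal. Corollary 4.4 concerns information, and does not say that a particular architecture can learn the recovery map. The best exponent $\theta$, weights that depend on more than the degree, and the empirical effect of choosing stable motifs remain open.

## A Technical Details

### A.1 Admissible Trees

**Lemma A.1** (Held and Karp). *Let $F$ have $k\ge3$ nodes and let $a\in V(F)$. Then $F$ is fractionally Hamiltonian if and only if $F-a$ has a random spanning tree with expected degree at most $2$ at the neighbors of $a$ and exactly $2$ elsewhere.*

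*Proof.* By Edmonds (1971), the mean edge vectors of random spanning trees on $m$ nodes are exactly the nonnegative vectors of total weight $m-1$ in which each nonempty $S$ spans at most $|S|-1$. A feasible weighting of $F$ restricts to such a vector on $F-a$.

Conversely, extend the mean edge vector by giving each edge $au$ the weight $2-\mathbb E\deg_T(u)$. Every node then has total weight $2$. Under these equations, the inequality for $S$ is equivalent to that for its complement, and one of the two sets avoids $a$. ∎

Let $\mathcal P$ be the convex hull of the profiles $c^{T,r}$. For $y\in\mathbb R^{V(F)}$, give the edge $uv$ the weight $w(uv)=y_u+y_v$. Let $\operatorname{mst}(y)$ be the weight of a minimum spanning tree (MST), and write $|y|=\sum_uy_u$. Put
$$\gamma(y)=\min_{T,r}\langle y,c^{T,r}-\alpha\mathbf 1\rangle=\operatorname{mst}(y)+\min_r sy_r-(1+\alpha)|y| .$$
Every profile sums to $\alpha k$, so adding a constant to $y$ changes neither $\gamma$ nor the minimizers.

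**Lemma A.2.** *If no balanced distribution exists, some positive integer vector $y$ has $\gamma(y)>0$. Otherwise some positive integer vector $y$ has $\gamma(y)=0$ and the following property: $(T,r)$ is admissible exactly when $T$ is an MST and $r$ minimizes $sy_r$.*

*Proof.* In the first case, strictly separate $\alpha\mathbf 1$ from $\mathcal P$ by a rational vector.

In the second case, the admissible pairs are those whose profiles lie in the smallest face of $\mathcal P$ containing $\alpha\mathbf 1$. Choose $y$ whose minimum over $\mathcal P$ is attained exactly on this face. Prescribing the MSTs and the minimizing roots imposes linear equations and strict inequalities with integer coefficients, so $y$ can be taken rational.

In both cases, scale and shift $y$. ∎

For integer $y$, let $F_j$ be the spanning subgraph with the edges of weight at most $j$. Let $M_j$ be the multigraph formed by the edges of weight $j$ on the components of $F_{j-1}$. By Kruskal's algorithm, the MSTs are exactly the unions of one maximal forest from each $M_j$. So an edge lies in no MST exactly when it is a loop of its $M_j$. Two other distinct edges lie in no common MST exactly when they are parallel in some $M_j$.

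If a tree $T$ contains $e=uv$, its *$u$-side* is the component of $u$ in $T-e$.

**Lemma A.3.** *Suppose every two edges lie in a common admissible tree, and let $e=uv$ be an edge. There are disjoint sets $X\ni u$ and $Y\ni v$, and admissible trees $T_1,T_2$ containing $e$, such that:*

1. *$Y$ is the $v$-side of $T_1$, and $X$ is the $u$-side of $T_2$;*
2. *$e$ is the only edge of $F$ between $X$ and $Y$;*
3. *$X$ and $Y$ each induce a connected subgraph of every admissible tree;*
4. *some admissible pair directs $e$ from $v$ to $u$ exactly when some admissible root lies outside $X$, and symmetrically for $Y$.*

*Proof.* Take $y$ from Lemma A.2. Among the MSTs containing $e$, let $T_2$ have the smallest $u$-side, and call this side $X$.

Let $T$ be any MST containing $e$. In each of $T$ and $T_2$, every node other than $u,v$ has a parent in the direction of $e$. Form $T'$ from $e$, the $T$-parent edges of nodes in $X$, and the $T_2$-parent edges of nodes outside $X$. Form $T''$ from $e$ and the opposite choices.

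Both $X$ and its complement are closed under $T_2$-parents. So in $T'$ and in $T''$, following parents always leads to $u$ or $v$, and both are spanning trees. Their weights sum to $w(T)+w(T_2)$, so both are MSTs. The $u$-side of $T'$ consists of the nodes whose $T$-path to $u$ stays in $X$. By minimality, this is all of $X$. Thus $T[X]$ is connected and lies in the $u$-side of $T$.

If an MST omits $e$, we can exchange $e$ into it, because $e$ is not a loop of its $M_j$. This adds no edge inside $X$, so $X$ was already connected. Define $T_1$ and $Y$ symmetrically. We obtain (1), (3) and disjointness.

A second edge between $X$ and $Y$ would lie in an MST together with $e$, and would join its two sides. This proves (2). Finally, any admissible root can be combined with any admissible tree, and $X$ is contained in every $u$-side. This proves (4). ∎

### A.2 Theorem 4.2: Sufficiency

Let $W$ be a symmetric matrix with entries in $[0,1]$ and positive row sums $d(x)$. Put $D=\operatorname{diag}(d)$ and $\sigma_W=\sum_xd(x)^{1-s}$. For a subtree $T$ of $F$ with root $r$, define
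$$\mu_{T,r}(f)=d(f(r))^{1-s}\prod_{u\to v\in T}\frac{W(f(u),f(v))}{d(f(u))}.$$
Summing over the leaves first shows that $\sum_f\mu_{T,r}(f)=\sigma_W$. If $T$ is spanning, the exponent of $d(f(u))$ is $-c^{T,r}(u)$.

For each edge $e$ of $F$, let $K_e$ be a real symmetric matrix with $|K_e|\le W$ entrywise. For each node $u$, let $\varphi_u$ be a complex function with $|\varphi_u|\le1$. Summing over all maps $f$, put
$$\Lambda(c)=\sum_f\ \prod_u\varphi_u(f(u))\,d(f(u))^{-c(u)}\prod_{e=uv}K_e(f(u),f(v)).$$

**Lemma A.4** (Counting lemma).

1. *If $c\in\mathcal P$, then $|\Lambda(c)|\le\sigma_W$.*
2. *Suppose $e$ lies in an admissible tree, and $\sum_{x'}|K_e(x,x')|\le\eta\,d(x)$ for all $x$. Then $|\Lambda(\alpha\mathbf 1)|\le\eta^\theta\sigma_W$.*
3. *Suppose the conditions of Theorem 4.2(3) hold, and $\|D^{-1/2}K_eD^{-1/2}\|\le\eta$. Then $|\Lambda(\alpha\mathbf 1)|\le\eta^\theta\sigma_W$.*

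*In (2) and (3), $\theta>0$ depends only on $F$, $\alpha$ and $e$.*

*Proof.* Write $c=\sum_i\lambda_ic^{T_i,r_i}$ as a convex combination. Let $\mu_i$ be $\mu_{T_i,r_i}$ with $|K_e|$ in place of $W$ on each edge $e$. As all $|K_e|\le1$, the summand of $\Lambda(c)$ has modulus at most $\prod_i\mu_i(f)^{\lambda_i}$. Hölder's inequality gives
$$|\Lambda(c)|\le\prod_i\Big(\sum_f\mu_i(f)\Big)^{\lambda_i}.$$
Each sum is at most $\sigma_W$, which proves (1). In (2), the sum is at most $\eta\sigma_W$ whenever $e\in T_i$, and we can give such trees positive total weight.

For (3), we first prove a linear bound at an auxiliary profile, and then interpolate. Apply Lemma A.3 to $e=uv$, and choose admissible roots $r_1\notin Y$ and $r_2\notin X$. Put
$$c_0=\tfrac12\big(c^{T_1,r_1}+c^{T_2,r_2}\big),\qquad U=V(F)\setminus(X\cup Y).$$
We claim that $|\Lambda(c_0)|\le\eta\sigma_W$ for every choice of the $\varphi_u$.

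Write $f_U,f_X,f_Y$ for the restrictions of $f$, and set
$$p_1(f_U,f_X)=\mu_{T_1-Y,\,r_1}(f),\qquad p_2(f_U,f_Y)=\mu_{T_2-X,\,r_2}(f).$$
Each sums to $\sigma_W$. Let $\nu_1(f_Y)$ be the product of the transition probabilities $W/d$ along $T_1[Y]$, directed away from $v$. It sums to $1$ for each fixed $f(v)$. Define $\nu_2(f_X)$ in the same way from $T_2[X]$ and $u$.

For $e'\ne e$, let $j(e')\in\{0,1,2\}$ count how many of $T_1,T_2$ contain $e'$. Since $|K_{e'}|\le W\le1$, we can write $K_{e'}=W^{j(e')/2}\kappa_{e'}$ entrywise, with $|\kappa_{e'}|\le1$ and $0^0=1$. The summand of $\Lambda(c_0)$ is then
$$\frac{K_e(f(u),f(v))}{\sqrt{d(f(u))\,d(f(v))}}\cdot\sqrt{p_1\nu_2}\cdot\sqrt{p_2\nu_1}\cdot\prod\varphi\prod\kappa .$$
By Lemma A.3(2), no factor $\varphi$ or $\kappa$ depends on both $f_X$ and $f_Y$. So everything after the first factor has the form $g_1(f_U,f_X)\,g_2(f_U,f_Y)$, with $|g_1|\le\sqrt{p_1\nu_2}$ and $|g_2|\le\sqrt{p_2\nu_1}$.

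Fix $f_U$. Let $b_1(x)$ be the sum of $g_1$ over all $f_X$ with $f(u)=x$, and define $b_2$ likewise. Cauchy–Schwarz and the normalization of $\nu_1,\nu_2$ give
$$\|b_1\|_2^2\le\sum_{f_X}p_1,\qquad\|b_2\|_2^2\le\sum_{f_Y}p_2 .$$
The terms with this $f_U$ sum to $b_1^{\top}D^{-1/2}K_eD^{-1/2}b_2$. Another application of Cauchy–Schwarz proves the claim:
$$|\Lambda(c_0)|\le\eta\sum_{f_U}\Big(\sum_{f_X}p_1\Big)^{1/2}\Big(\sum_{f_Y}p_2\Big)^{1/2}\le\eta\sigma_W .$$

We now interpolate as in the Riesz–Thorin theorem. Both pairs $(T_i,r_i)$ are admissible, so $\alpha\mathbf 1=\theta c_0+(1-\theta)c_1$ for some $\theta\in(0,1)$ and $c_1\in\mathcal P$. The function
$$\Psi(\zeta)=\Lambda\big(\zeta c_0+(1-\zeta)c_1\big)$$
is entire and is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Imaginary powers of $d$ have modulus one and can be absorbed into the $\varphi_u$. Hence $|\Psi|\le\sigma_W$ on $\operatorname{Re}\zeta=0$ by (1), and $|\Psi|\le\eta\sigma_W$ on $\operatorname{Re}\zeta=1$ by the claim. Hadamard's three-lines theorem gives $|\Psi(\theta)|\le\eta^\theta\sigma_W$. ∎

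*Proof of sufficiency in Theorem 4.2.* Lemma A.4(1) with $W=K_e=A$ gives $Z\le\sigma$.

Now let the degrees of $G,G'$ agree within a factor $1+\delta$, where $\delta\le1$. Put $W=(A+A')/2$, with degree matrix $\bar D$. Then $\sigma_W=\Theta(\sigma(G))$. The matrices $(D/\bar D)^{1/2}$ and $(D'/\bar D)^{1/2}$ are within $\delta/2$ of $I$, and $\|N\|,\|N'\|\le1$. Therefore
$$\Big|\,\|\bar D^{-1/2}(A-A')\bar D^{-1/2}\|-\|N-N'\|\,\Big|\le4\delta. \tag{2}$$
For $\delta$-edit-close hosts the first norm is at most $\delta$, because $\bar D^{-1}(A-A')$ has absolute row sums at most $\delta$. In particular, spectral stability implies edit stability.

Use the degrees $\bar D$ in the weights of both encodings. Since $Z\le\sigma$, this changes each encoding by $O(\delta)\sigma(G)$ in $\ell_1$. Let $\varphi_a$ be the sign of the difference of the modified encodings, and let all other $\varphi_u$ equal $1$. Replace $A$ by $A'$ one pattern edge at a time. This writes the $\ell_1$-distance as $2^{|E(F)|}$ times a sum of $|E(F)|$ forms $\Lambda(\alpha\mathbf 1)$. In each form, one edge carries $(A-A')/2$ and the others carry $A/2$ or $A'/2$.

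Lemma A.4(2) bounds these forms in the edit case. Lemma A.4(3) and (2) bound them in the spectral case. Both give (1) with $\varepsilon=C\delta^\theta$.

Finally, let $\alpha\ge1$ and assume only the condition on two edges. Take $X$ from Lemma A.3, and let $B$ be its complement. In an admissible tree, $X$ is connected, so each component on $B$ is attached to $X$ by exactly one edge. Thus $\sum_{z\in B}\deg_T(z)\le2|B|-1$. If $B$ contained no admissible root, balance would give $\mathbb E\deg_T(z)=1+\alpha\ge2$ throughout $B$, a contradiction. By Lemma A.3(4), the condition on directions holds. ∎

### A.3 Theorem 4.2: Necessity

**A Product Host.** Fix a positive integer vector $y$ and an integer $L\ge2\max_uy_u$, and let $q\to\infty$. The host $G_y$ has a class $V_u$ for each $u\in V(F)$. The nodes of $V_u$ are the strings $(x_j)_{y_u\le j<L}$ over $\{1,\dots,q\}$. For each edge $uv$ of $F$, join a string in $V_u$ to a string in $V_v$ if they agree at all positions $j\ge w(uv)$.

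A node of $V_u$ has $q^{y_u}$ neighbors in each adjacent class. Hence $\sigma(G_y)=\Theta(q^{L-\min_rsy_r})$.

Call a homomorphism *aligned* if it maps each $u$ into $V_u$. At position $j$, an aligned homomorphism chooses one symbol for each component of $F_j$, except for the isolated nodes with $y_u>j$. An MST has one edge of weight greater than $j$ for each component of $F_j$ beyond the first. Summing over $0\le j<L$ shows that there are $q^{\operatorname{mst}(y)+L-|y|}$ aligned homomorphisms. Their total weight is
$$\Theta\big(q^{\operatorname{mst}(y)+L-(1+\alpha)|y|}\big)=\Theta\big(q^{\gamma(y)}\big)\,\sigma(G_y). \tag{3}$$

Since spectral stability implies edit stability, four cases complete the proof. In each case, $y$ comes from Lemma A.2. In Cases 2–4 we have $\gamma(y)=0$ and $Z\le\sigma$.

**Case 1: no tree is admissible.** Then $\gamma(y)>0$, and (3) gives polynomial growth. We show that $F$ is not edit-stable either.

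Some node $a$ has $\deg_F(a)\ne\alpha$. Otherwise $\alpha\ge1$, and any fixed tree $T$ with root probabilities $(1+\alpha-\deg_T(u))/s$ would be balanced.

Form $H$ by replacing each node $x$ of $G_y$ with twins $(x,1),\dots,(x,b)$. Form $H'$ by deleting all edges between nodes of index $1$. These hosts are $1/(b-1)$-edit-close. A homomorphism into $H'$ consists of a homomorphism into $G_y$ and a choice of indices in which no edge has index $1$ at both ends. Expanding by the number of nodes of index $1$ gives
$$h_a((x,1),H')=\Big(1+\frac{\alpha-\deg_F(a)}b+O(b^{-2})\Big)\,h_a((x,1),H),$$
with a factor independent of $x$ and $q$. Also $h_a((x,1),H)=b^{1-s}h_a(x,G_y)$ and $\sigma(H)=b^{2-s}\sigma(G_y)$. So for every large fixed $b$, the left side of (1) divided by $\sigma(H)$ tends to infinity with $q$.

**Case 2: admissible trees exist, but none contains $e=uv$.** Put $\ell=w(e)-1$. Then $u$ and $v$ are connected in $F_\ell$, so every aligned homomorphism gives them the same symbol at position $\ell$.

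Delete the edges between $V_u$ and $V_v$ whose ends agree at position $\ell$. The result $G'$ is $O(1/q)$-edit-close to $G_y$ and has no aligned homomorphism. The weights of the remaining homomorphisms change by a factor $1+O(1/q)$. By (3), $Z(G_y)-Z(G')=\Omega(\sigma(G_y))$. So $F$ is not edit-stable.

**Case 3: $e=uv$ and $e'=u'v'$ each lie in an admissible tree, but not in a common one.** They are parallel in some $M_{\ell+1}$. Name their ends so that $u,u'$ share a component of $F_\ell$, and so do $v,v'$. All four ends have a position $\ell$, because $y\ge1$.

Choose a uniformly random $q\times q$ sign matrix $\xi$, and define subgraphs $G^+$ and $G^-$ of $G_y$:

- Both keep an edge $xx'$ with $x\in V_u$, $x'\in V_v$ exactly when $\xi(x_\ell,x'_\ell)=1$.
- $G^\pm$ keeps an edge $xx'$ with $x\in V_{u'}$, $x'\in V_{v'}$ exactly when $\xi(x_\ell,x'_\ell)=\pm1$.
- Both keep all other edges.

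The expected degrees are the same in both graphs. Let $Z^\circ$ denote the count weighted by these expected degrees.

A homomorphism into $G_y$ survives in $G^+$ when the entries of $\xi$ in two sets $I,I'$ are all $+1$. It survives in $G^-$ when those in $I$ are $+1$ and those in $I'$ are $-1$. The first event is at least as likely as the second. For an aligned homomorphism, $I=I'$ is a single entry, so the probabilities are $1/2$ and $0$. By (3),
$$\mathbb E\big[Z^\circ(G^+)-Z^\circ(G^-)\big]=\Omega(\sigma(G_y)).$$
Both counts are always $O(\sigma(G_y))$.

With probability $1-o(1)$, all row and column sums of $\xi$ are $o(q)$ and $\|\xi\|=o(q)$. This follows from Hoeffding's inequality and from $\mathbb E\operatorname{tr}\big((\xi\xi^\top)^2\big)\le2q^3$. Fix such a $\xi$ for which the difference of counts is still $\Omega(\sigma(G_y))$. All degrees are then $1+o(1)$ times their expectations, so the same lower bound holds for $Z(G^+)-Z(G^-)$.

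The matrix $A^+-A^-$ is supported between $V_{u'}$ and $V_{v'}$. There it is a direct sum of blocks $\xi\otimes J$, where $J$ is the all-ones matrix of size $q^{y_{v'}-1}\times q^{y_{u'}-1}$. Its norm is therefore $o(q^{(y_{u'}+y_{v'})/2})$. By (2), the hosts are $o(1)$-spectrally close. So $F$ is not spectrally stable.

**Case 4: the condition on two edges holds, but $e=uv$ is never directed from $v$ to $u$.** By Lemma A.3, all admissible roots lie in $X$. Multiply $y$ by a large integer, so that every spanning tree that is not an MST has excess weight at least $k$, and $sy_z\ge1+\min_rsy_r$ for all $z\notin X$.

We use the theorem of Edmonds (1967) and Fulkerson (1974). Consider a digraph with nonnegative integer arc costs and a source that reaches every node. The minimum cost of a spanning arborescence from the source equals the maximum length of a list of nonempty node sets avoiding the source, with repetitions allowed, such that each arc enters at most as many sets as its cost.

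Direct each edge of $F$ both ways, add a source $*$, and set
$$\operatorname{cost}(z\to z')=y_z-\mathbf 1[z\notin X,\ z'\in X],\qquad \operatorname{cost}(*\to z)=L-y_z+\mathbf 1[z\notin X].$$
For large $L$, a cheapest arborescence uses one source arc, so it is a pair $(T,r)$. Its cost is
$$w(T)+L-|y|+\mathbf 1[r\notin X]-\#\{\text{arcs of }T\text{ entering }X\}.$$
For an MST the last two terms cancel, because $T[X]$ is connected. Every other tree costs more. So the theorem gives a list of $\operatorname{mst}(y)+L-|y|$ sets $S_i$.

Let $V_z$ initially consist of the strings over $\{1,\dots,q\}$ indexed by $\{i:z\in S_i\}$. Along each edge of $F$, join strings that agree on their common indices. A node of $V_z$ has at most $q^{\operatorname{cost}(z\to z')}$ neighbors in $V_{z'}$. There are at least $q^{\operatorname{mst}(y)+L-|y|}$ aligned homomorphisms.

Pad $V_z$ with new nodes to size $q^{\operatorname{cost}(*\to z)}$. Split it into groups of size $q^{y_z}$, and make each group a clique. Finally, add a copy $V_v^*$ of $V_v$ that has only the clique edges. Call this host $G$. Degrees in $V_z$ are $\Theta(q^{y_z})$, and our scaling of $y$ gives $\sigma(G)=\Theta(q^{L-\min_rsy_r})$. So the aligned homomorphisms have weight $\Omega(\sigma(G))$.

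Form $G'$ by moving the $V_v$-end of every edge between $V_u$ and $V_v$ to its copy in $V_v^*$. There are at most $q^{y_u}$ such edges at a node of $V_u$, and at most $q^{y_v-1}$ at a node of $V_v$. Hence degrees change by a factor $1+O(1/q)$, and $\|A-A'\|\le2q^{(y_u+y_v-1)/2}$. By (2), the hosts are $O(q^{-1/2})$-spectrally close.

Folding $V_v^*$ onto $V_v$ is a homomorphism $G'\to G$ that is injective on every neighborhood. Since $F$ is connected, it maps the homomorphisms $F\to G'$ that send $v$ into $V_v$ injectively to such homomorphisms $F\to G$. The image contains no aligned homomorphism, because $G'$ has no edge between $V_u$ and $V_v$. Therefore
$$\sum_{x\in V_v}\big(h_v(x,G)-h_v(x,G')\big)=\Omega(\sigma(G)),$$
and $F$ is not spectrally stable. This proves Theorem 4.2. ∎

### A.4 Remaining Proofs

*Proof of Theorem 4.1.* The criteria are Theorem 4.2 with $\alpha=1$. Linear optimization over $\mathcal P$ is an MST computation. This also gives a separation oracle for the cone $\{y:\gamma(y)\ge0\}$. With these oracles, the ellipsoid method decides whether $\mathbf 1\in\mathcal P$ and finds a relative interior point of the cone in polynomial time (Grötschel et al., 1988, Chapter 6). If $\mathbf 1\in\mathcal P$, the cone is the normal cone at $\mathbf 1$, so this point exposes the smallest face containing $\mathbf 1$. It remains to inspect the multigraphs $M_j$ for loops and parallel edges. ∎

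*Proof of Corollary 4.3.* Balance reads $\mathbb E\deg_T(u)-1=(k-2)\Pr[r=u]$. So all spanning trees are admissible, and the admissible roots are the non-leaves of $F$. Any two edges extend to a spanning tree. An edge can be directed away from a non-leaf by making that node the root. It can be directed away from a leaf only if the leaf is the root. Apply Theorem 4.2. ∎

*Proof of Corollary 4.4.* Let $\delta\le1$. Two hosts with a common $\delta$-accurate description are $3\delta$-spectrally close. So under (1), it suffices to return the encoding of any host consistent with the description.

Conversely, if $G,G'$ are $\delta$-spectrally close, then $(d,N)$ describes both. Under (2), their encodings differ by at most $\varepsilon(\sigma(G)+\sigma(G'))\le3\varepsilon\sigma(G)$. Theorem 4.1 gives (1).

Dropping the eigenvalues with $|\lambda|\le\delta$ changes $N$ by at most $\delta$. The number that remain is at most $\operatorname{tr}N^2/\delta^2$, and
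$$\operatorname{tr}N^2=\sum_{x,x'}\frac{A(x,x')}{d(x)d(x')}\le\sum_{x,x'}\frac{A(x,x')}{d(x)^2}=\sigma(G).\qquad∎$$

*Proof of Theorem 4.5.* (1) Suppose the random tree exists, and root it at $a$. Every node has at most one child in expectation. Draw $T$, map $a$ to $x$, and map each child to a uniformly random neighbor of its parent's image. Given $T$, a homomorphism $f$ with $f(a)=x$ is produced with probability
$$\pi_T(f)=\prod_ud(f(u))^{-\operatorname{children}_T(u)}.$$
Since degrees are at least $1$, the inequality of arithmetic and geometric means gives $\prod_ud(f(u))^{-1}\le\mathbb E_T\,\pi_T(f)$. Output the ratio of these two sides if the sampled map is a homomorphism, and $0$ otherwise. This is multiple importance sampling (Veach and Guibas, 1995). The output lies in $[0,1]$ and has mean $h_a(x,G)$.

If no such tree exists, the constraints $\mathbb E\deg_T(u)\le2-\mathbf 1[u=a]$ are infeasible. Separation gives $y\ge0$ with $\operatorname{mst}(y)-2|y|+y_a>0$. After perturbing and scaling, $y$ is a positive integer vector. Since $|V_a|=q^{L-y_a}$, equation (3) shows that the average of $h_a$ over $V_a$ tends to infinity.

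(2) Put $F'=F-a$. Then $d(x)h_a(x,G)$ is the weighted count of homomorphisms of $F'$ that send the neighbors of $a$ to neighbors of $x$. Also $d(x)P^2(x,x)=\sum_{x'\sim x}1/d(x')$.

Let $F$ be fractionally Hamiltonian. By Lemma A.1, $F'$ has a balanced distribution whose roots are all neighbors of $a$. In the proof of Lemma A.4(1), restrict the root of each tree to the neighbors of $x$. Each tree sum becomes $\sum_{x'\sim x}1/d(x')$, so $h_a(x,G)\le P^2(x,x)$.

To obtain $\theta=1$, consider $\Lambda(\mathbf 1)$ for an edge $e=uv$ with $\|D^{-1/2}K_eD^{-1/2}\|\le\eta$. Fix the images of all nodes except $u,v$, and apply the norm bound. Then apply Cauchy–Schwarz to the fixed images, using $|K_{e'}|^2\le W$. This gives
$$|\Lambda(\mathbf 1)|\le\eta\sqrt{Z_W(F-u)\,Z_W(F-v)},$$
where $Z_W$ is the count in $W$ with weights $1/d$. By Lemmas A.1 and A.4(1), both counts are at most $\sigma_W$. The argument of Section A.2 now gives stability with $\theta=1$.

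Suppose instead that $F$ is not fractionally Hamiltonian. If $F'$ is disconnected, join $x$ to all nodes of $q$ disjoint copies of $K_k$. Then $d(x)h_a(x,G)=\Omega(q^2)$, while $d(x)P^2(x,x)=q$.

If $F'$ is connected, Lemma A.1 shows that $\mathbf 1$ lies outside the convex hull of its profiles with $r\sim a$. As in Lemma A.2, some positive integer $y$ on $F'$ satisfies
$$\operatorname{mst}(y)-2|y|+2\min_{r\sim a}y_r>0 .$$
Build $G_y$ for $F'$, and join a new node $x$ to all classes $V_r$ with $r\sim a$. Then
$$d(x)h_a(x,G)=\Omega\big(q^{\operatorname{mst}(y)+L-2|y|}\big),\qquad d(x)P^2(x,x)=\Theta\big(q^{L-2\min_{r\sim a}y_r}\big).$$
So the ratio is unbounded. ∎

*Proof of Proposition 4.6.* Boundedness and stability follow from Theorems 4.1 and 4.5. We reconstruct the graph from a random walk, in the spirit of Micali and Zhu (2016).

Let $G$ be connected, and let $X_0=x,X_1,\dots$ be its random walk. The entry of a cycle of length $\ell$ with chords is the probability that $X_\ell=x$ and that $X_i\sim X_j$ for every chord $ij$. Let $\Gamma_\ell$ be the graph on $\{0,\dots,\ell-1\}$ in which $i\sim j$ exactly when $X_i\sim X_j$. By inclusion–exclusion, the entries determine the return probability and the law of $\Gamma_\ell$ conditional on return.

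Let $\ell\to\infty$ through even values. The return probability tends to the stationary probability $\pi(x)$, or to $2\pi(x)$ if $G$ is bipartite. This limit is positive. So even conditional on return, with probability tending to one the walk visits every node, and its empirical transition frequencies converge in probability.

Group the nodes of $G$ into classes with equal neighborhoods. Once every node has been visited, two times have equal neighborhoods in $\Gamma_\ell$ exactly when their nodes lie in the same class. The limiting law therefore determines, up to isomorphism, the graph of classes, the class $I_0$ of $x$, and the transition probabilities $|J|/d(I)$ between adjacent classes.

The stationary mass of $I_0$ is $|I_0|\pi(x)$, which gives $|I_0|$. The transition probabilities give $|J|/|J'|$ whenever $J$ and $J'$ have a common neighbor. If $G$ is not bipartite, this determines all class sizes.

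If $G$ is bipartite, it determines the sizes on the side of $x$, and the other sizes up to a common factor. That factor multiplies every degree on the side of $x$. It is therefore fixed by the entry $\mathbb E[1/d(X_2)]$ of the three-node path. The graph of classes and their sizes determine $(G,x)$.

For a general host, the multiset of encodings thus determines the number of components of each isomorphism type. There are finitely many rooted hosts with at most $n$ nodes, so finitely many patterns suffice. ∎
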